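# A short proof of finite termination for augmented Lagrangian methods with possible infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a continuous, possibly infeasible, nonlinear programming problem on a compact set. Gonçalves, Melo and Prudente studied safeguarded augmented Lagrangian methods for this problem, with penalty functions of the Kort–Bertsekas class and subproblems solved to approximate global optimality. They proved that, when the subproblem tolerances vanish and the constants in the infeasibility test are bounded, these methods stop with an approximate solution or a certificate of infeasibility. We give a short, self-contained proof of this theorem from one scalar inequality. The argument uses no limit points and treats feasible and infeasible problems together. It also shows that the tolerances need not vanish: it is enough that their lower limit be smaller than the requested optimality precision.

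**Keywords** Global optimization · Augmented Lagrangians · Infeasibility · Finite termination

## 1 Introduction

Augmented Lagrangian methods, which go back to Hestenes [9], Powell [11] and Rockafellar [12], replace a constrained problem by a sequence of subproblems with simple constraints. When the subproblems are solved globally, one can ask the method to stop with a guarantee, even if the problem has no feasible point. Birgin, Martínez and Prudente [6] obtained such guarantees for the quadratic Powell–Hestenes–Rockafellar (PHR) function, building on [4]. Gonçalves, Melo and Prudente [8] extended them to the penalty functions of Kort and Bertsekas [2,10]. Their main result [8, Theorem 8] states that the method ends after finitely many iterations, with an approximate solution or a certificate of infeasibility.

The proof in [8] starts from four properties of the penalty function, three of them quoted from [2]. It then establishes an asymptotic infeasibility estimate involving an auxiliary growth function, a theorem for infeasible problems, and a theorem for feasible ones. In the first and last of these steps, bounded and unbounded penalty parameters are analyzed separately along convergent subsequences. The same separation appears in the recent analysis of the PHR method in [3, Sect. 3.1]. Dolgopolik [7] unifies many convergence proofs for feasible problems, but his general theorem assumes that the constraint violation vanishes and that the penalty term is asymptotically non-negative. Those two facts are the main difficulty here.

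In this paper, we replace these steps by one estimate: *at the iterates of the method, the penalty term asymptotically dominates every multiple of the $\ell_1$ constraint violation.* For one suitable multiple, this forces one of the two stopping tests to hold. The estimate comes from an inequality in two real variables. By concavity, that inequality has to be checked only at the two endpoints of the multiplier interval. We work under the hypotheses of [8], including bounded multipliers and bounded constants in the infeasibility test, and we quote no result from the literature in the proofs.

Several ingredients are not ours. The algorithm and the justification of its certificates come from [6,8]. The tangent inequalities for the penalty function are classical [2, Proposition 5.1], and so is the alternative produced by the penalty update [1,5]. Concavity in the multiplier is used to obtain a uniform lower bound in [8, Lemma 1(iv)]. For the PHR function, the observation that an upper bound on the augmented Lagrangian values suffices for feasibility of limit points can be found in [3, Lemma 3.1]. Our contribution is Lemma 1, which to our knowledge is new, and the resulting proof.

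Section 2 describes the problem and proves the scalar inequality. Section 3 states the algorithm, proves finite termination, and recovers Theorems 6 and 7 of [8] as a corollary. Section 4 contains final remarks.

**Notation** We write $\mathbb R_+=[0,\infty[$ and $s_+=\max\{0,s\}$, the latter componentwise for vectors. For $\alpha\in[1,\infty]$, $\|\cdot\|_\alpha$ is the $\ell_\alpha$ norm on $\mathbb R^m$. Recall that $\|\cdot\|_\alpha\le\|\cdot\|_1$.

## 2 Lagrangian function

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be continuous, and let $\Omega\subset\mathbb R^n$ be nonempty and compact. The problem, which may have no feasible point, is

$$
\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad x\in\Omega. \tag{1}
$$

For $\lambda\in\mathbb R^m_+$ and $\rho>0$, its augmented Lagrangian is

$$
L(x,\lambda,\rho)=f(x)+\frac1\rho\sum_{i=1}^m W(\rho g_i(x),\lambda_i). \tag{2}
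$$

The real-valued function $W(s,t)$ belongs to the Kort–Bertsekas class. That is, its partial derivative $W'_s$ exists on $\mathbb R\times\mathbb R_+$, and the following conditions, numbered as in [8], hold for all $s\in\mathbb R$ and $t\ge0$:

- **(H1)** $W$ is $C^1$ where $t>0$, and $W(s,\cdot)$ has a right derivative at $0$.
- **(H2)** $W(s,\cdot)$ is concave on $\mathbb R_+$.
- **(H3)** $W(\cdot,t)$ is convex. Moreover, $W(s,t)>W(s_0,t)+(s-s_0)W'_s(s_0,t)$ for $s\ne s_0$ whenever $s_0>0$ or $W'_s(s_0,t)>0$.
- **(H4)** $W(0,t)=0$ and $W'_s(0,t)=t$.
- **(H5)** $W'_s(s,t)\to0$ as $s\to-\infty$.
- **(H6)** $W(\cdot,t)$ is bounded below.
- **(H7)** $W(s,t)/s\to\infty$ as $s\to\infty$.

Condition (H1) will not be used.

*Remark 1* By (H3) and (H5), $W'_s(\cdot,t)$ is non-decreasing with limit $0$ at $-\infty$, so $W'_s\ge0$. Together with (H4) and the tangent inequality at $s=0$, this gives

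$$
W(s,t)\ge st\ \ \text{ for all } s,\qquad W(s,t)\le 0\ \ \text{ for } s\le0. \tag{3}
$$

*Example 1* The PHR function corresponds to $W(s,t)=\frac12\big[(t+s)_+^2-t^2\big]$. Power, hyperbolic and exponential examples are given in [2,8].

The next lemma contains all the analysis of $W$ needed for termination.

**Lemma 1** *Let $b>0$, $K\ge0$ and $\eta>0$. There exists $A\ge0$ such that*

$$
Ks_+-W(s,t)\le\eta+A\min\{1,\,|W'_s(s,t)-t|\}\qquad\text{for all } s\in\mathbb R,\ t\in[0,b]. \tag{4}
$$

*Proof* Denote the left-hand side by $E(s,t)$. Since $E(0,t)=0$, we may assume $s\neq0$. Set

$$
p(s,t):=\frac{W(s,t)-st}{|s|}=\left|\frac{W(s,t)}{s}-t\right|,
$$

where the equality follows from (3). By convexity, the chord slope $W(s,t)/s$ is non-decreasing in $s$ and lies between $W'_s(0,t)=t$ and $W'_s(s,t)$. Hence $p(s,t)$ does not decrease as $s$ moves away from $0$ on either side, and $p(s,t)\le|W'_s(s,t)-t|$. It is therefore enough to find $A\ge 0$ with

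$$
E(s,t)\le\eta+A\min\{1,p(s,t)\}. \tag{5}
$$

By (H2), the left-hand side of (5) is convex in $t$ and the right-hand side is concave in $t$. So it suffices to prove (5) for $t\in\{0,b\}$.

For these two values of $t$, $E(\cdot,t)$ is bounded above. Indeed, by (H7) it is negative for all $s$ beyond some $S>0$, and for $s\le S$ it is at most $KS-\inf W(\cdot,t)$, which is finite by (H6). Let $B\ge0$ be a common upper bound, and put

$$
r:=\frac{\eta}{K+b},\qquad d:=\min\{1,\ p(r,0),\ p(r,b),\ p(-r,b)\}.
$$

Then $d>0$: condition (H3) at $s_0=0$ gives $W(\pm r,b)>\pm rb$, and at $s_0=r/2$ it gives $W(r,0)>W(r/2,0)+\frac r2W'_s(r/2,0)\ge0$.

By (3), $E(s,t)\le Ks_+-st$. This is at most $\eta$ if $|s|\le r$, or if $s<0$ and $t=0$. In the remaining cases, either $s>r$, or $s<-r$ and $t=b$, so $\min\{1,p(s,t)\}\ge d$. Thus (5) holds with $A=B/d$. $\square$

## 3 Algorithm

We now recall the method of [8]. Given $x^k$, $\lambda^k$ and $\rho_k$, define

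$$
\gamma_k:=-\frac1{\rho_k}\sum_{i=1}^mW(\rho_kg_i(x^k),\lambda_i^k),\qquad
\sigma_i^k:=W'_s(\rho_kg_i(x^k),\lambda_i^k)-\lambda_i^k,\quad i=1,\dots,m.
$$

**Algorithm 1** Choose $\theta>1$, $0<\tau<1$, $\rho_1>0$, $\lambda_{\max}>0$, $\lambda^1\in[0,\lambda_{\max}]^m$ and $\alpha\in[1,\infty]$. Choose precisions $\varepsilon_{\rm feas},\varepsilon_{\rm opt}>0$ and a bounded sequence of positive tolerances $\{\varepsilon_k\}$. Set $k\leftarrow1$.

**Step 1 (Subproblem)** Find $x^k\in\Omega$ with $L(x^k,\lambda^k,\rho_k)\le L(z,\lambda^k,\rho_k)+\varepsilon_k$ for all $z\in\Omega$.

**Step 2 (Infeasibility test)** Take $c_k>0$ with $|f(x^k)-f(z)|\le c_k$ for all $z\in\Omega$. If $\gamma_k+\varepsilon_k<-c_k$, stop and report infeasibility.

**Step 3 (Solution test)** If $\|g(x^k)_+\|_\alpha\le\varepsilon_{\rm feas}$ and $\gamma_k+\varepsilon_k\le\varepsilon_{\rm opt}$, stop and return $x^k$.

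**Step 4 (Penalty update)** Set $\rho_{k+1}=\rho_k$ if $k=1$ or $\|\sigma^k\|_\infty\le\tau\|\sigma^{k-1}\|_\infty$, and $\rho_{k+1}=\theta\rho_k$ otherwise.

**Step 5 (Multiplier update)** Take any $\lambda^{k+1}\in[0,\lambda_{\max}]^m$, increase $k$ by one, and return to Step 1.

Algorithm 2 of [8] is the case $\alpha=\infty$ with $\lambda_i^{k+1}=\min\{W'_s(\rho_kg_i(x^k),\lambda^k_i),\lambda_{\max}\}$, which is non-negative by Remark 1. Algorithm 1 of [8] is obtained by ignoring the two stopping tests. As in [8, Eq. (29)], we assume throughout that **the sequence $\{c_k\}$ is bounded**. Such a choice exists because $f$ is bounded on $\Omega$.

The following estimate holds whether or not (1) is feasible, and its proof makes no use of the inequality in Step 1.

**Proposition 2** *In any infinite run of Algorithm 1, with or without the stopping tests,*

$$
\limsup_{k\to\infty}\big(\gamma_k+K\|g(x^k)_+\|_1\big)\le0\qquad\text{for every } K\ge0. \tag{6}
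$$

*Proof* Fix $\eta>0$ and take $A$ from Lemma 1 with $b=\lambda_{\max}$. Apply (4) at $(s,t)=(\rho_kg_i(x^k),\lambda_i^k)$, sum over $i$, and divide by $\rho_k\ge\rho_1$:

$$
\gamma_k+K\|g(x^k)_+\|_1\le\frac{m\eta}{\rho_1}+mA\,\frac{\min\{1,\|\sigma^k\|_\infty\}}{\rho_k}.
$$

By Step 4, either $\rho_k\to\infty$, or $\|\sigma^k\|_\infty\le\tau\|\sigma^{k-1}\|_\infty$ for all large $k$ and so $\sigma^k\to0$. Either way, the last term tends to zero. Since $\eta$ is arbitrary, (6) follows. $\square$

We can now prove the main theorem.

**Theorem 3** *Suppose that $\{c_k\}$ is bounded and that $\liminf_{k\to\infty}\varepsilon_k<\varepsilon_{\rm opt}$, as is the case when $\varepsilon_k\to0$. Then Algorithm 1 stops after finitely many iterations. If it stops at Step 2, problem (1) is infeasible. If it stops at Step 3, then*

$$
\|g(x^k)_+\|_\alpha\le\varepsilon_{\rm feas}\qquad\text{and}\qquad f(x^k)\le f(z)+\varepsilon_{\rm opt}\ \text{ for every feasible } z.
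$$

*Proof* Suppose that the algorithm never stops. Let $c=\sup_k c_k$ and $K=(c+\varepsilon_{\rm opt})/\varepsilon_{\rm feas}$. By (6) and the hypothesis on $\{\varepsilon_k\}$, some $k$ satisfies

$$
\gamma_k+\varepsilon_k+K\|g(x^k)_+\|_1\le\varepsilon_{\rm opt}.
$$

In particular, $\gamma_k+\varepsilon_k\le\varepsilon_{\rm opt}$. As Step 2 did not stop the algorithm, $\gamma_k+\varepsilon_k\ge-c$, and hence

$$
\|g(x^k)_+\|_\alpha\le\|g(x^k)_+\|_1\le\frac{\varepsilon_{\rm opt}+c}{K}=\varepsilon_{\rm feas}.
$$

So the algorithm stops at Step 3, a contradiction.

It remains to justify the certificates, which we do as in [8, Lemma 5]. If $z$ is feasible, then $L(z,\lambda^k,\rho_k)\le f(z)$ by (3). Since $L(x^k,\lambda^k,\rho_k)=f(x^k)-\gamma_k$, Step 1 and the choice of $c_k$ give

$$
-c_k\le f(x^k)-f(z)\le\gamma_k+\varepsilon_k. \tag{7}
$$

Thus a stop at Step 2 excludes the existence of a feasible $z$, and a stop at Step 3 implies $f(x^k)\le f(z)+\varepsilon_{\rm opt}$ for every feasible $z$. $\square$

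*Remark 2* Theorem 8 of [8] is printed with the Euclidean norm in its conclusion, while the algorithm there tests the maximum norm. The two norms must agree. To see this, take the PHR function, $\Omega=[0,1]$, $f=0$, $g(x)=(x,x)$, $\lambda^1=0$ and $\rho_1=\varepsilon_1=c_1=\varepsilon_{\rm feas}=\varepsilon_{\rm opt}=1$. Then $L(x,0,1)=x^2$, so $x^1=1$ is admissible and $\gamma_1=-1$. This point passes Step 3 with $\alpha=\infty$, although $\|g(x^1)_+\|_2=\sqrt2$. Theorem 3 covers both ways of reconciling the statement with the test, namely $\alpha=\infty$ and $\alpha=2$.

*Remark 3* The experiments in [8] use $\varepsilon_{\rm opt}=10^{-4}$ and tolerances that level off at $10^{-8}$. These tolerances do not tend to zero, but they satisfy the hypothesis of Theorem 3.

The proof of Theorem 3 bypasses the intermediate Theorems 6 and 7 of [8]. Both follow from the same two estimates.

**Corollary 4** *Run Algorithm 1 without the stopping tests, with $\{\varepsilon_k\}$ and $\{c_k\}$ bounded.*

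(i) *Problem (1) is infeasible if and only if $\gamma_k+\varepsilon_k<-c_k$ for some $k$.*

(ii) *If (1) is feasible, then every limit point of $\{x^k\}$ is feasible. If also $\varepsilon_k\to0$, then $\gamma_k\to0$ and $f(x^k)$ converges to the optimal value $f^*$ of (1).*

*Proof* Suppose that $\gamma_k+\varepsilon_k\ge-c_k$ for all $k$. Then $\gamma_k\ge-C$ for some constant $C$, and (6) yields $K\limsup_k\|g(x^k)_+\|_1\le C$ for every $K>0$. Hence $g(x^k)_+\to0$. Every limit point of $\{x^k\}$ is therefore feasible, and one exists because $\Omega$ is compact. Conversely, if (1) is feasible, then (7) gives $\gamma_k+\varepsilon_k\ge-c_k$ for all $k$. This proves (i) and the first part of (ii).

For the second part, feasibility of the limit points and compactness give $\liminf_k f(x^k)\ge f^*$. By (7), $f(x^k)-f^*\le\gamma_k+\varepsilon_k$, and by (6) with $K=0$, $\limsup_k\gamma_k\le0$. When $\varepsilon_k\to0$, these three relations force $f(x^k)\to f^*$ and $\gamma_k\to0$. $\square$

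## 4 Conclusions

We derived the finite termination theorem of [8] from the scalar inequality (4). The distinction between bounded and unbounded penalty parameters is reduced to one sentence in the proof of Proposition 2. In Theorem 3, the compactness of $\Omega$ and the continuity of $f$ and $g$ serve only to ensure that Steps 1 and 2 can be carried out with bounded $\{c_k\}$. The results of [8] that identify the infeasibility measure minimized by the limit points are not needed for termination, and we have not reproved them.
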